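# A Square-Root Lower Bound for Maximum Throughput Multicommodity Routing with Few Destinations

Claude

*Autonomous unpublished manuscript*

And a Nearly Matching Algorithm

***Abstract*—Liu, Richa, Rost and Schmid studied the all-or-nothing routing of $k$ splittable commodities in a directed $n$-node network, with equal demands that may exceed the edge capacities. They obtained a constant fraction of the optimal throughput with capacity violation $O(\sqrt{k\log n})$, and asked for better tradeoffs and for lower bounds. We determine the tradeoff in terms of the number $r\le k$ of distinct destinations, up to a factor $O(\log r)$ in throughput, for every violation $\beta\ge2$. Our main result is that for fixed $r\ge2$ and $\beta\ge1$, unless P = NP, no polynomial-time algorithm guarantees more than an $O(\beta^2\log r/r)$ fraction of the optimum, even in acyclic networks. Constant throughput therefore requires violation $\Omega(\sqrt{r/\log r})$. Conversely, for $\beta\ge2$ a randomized polynomial-time algorithm attains the fraction $\Omega(\min\{1,\beta^2/r\})$, and it attains the full optimum with violation $O(\sqrt r)$, whatever $k$ and $n$ are. Both bounds carry over to time-scheduled delay-tolerant networks.**

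## I. Introduction

A network that cannot carry all the traffic offered to it must choose which requests to admit. This choice is computationally hard when a request is useful only if it is served in full, and approximation algorithms compensate by overloading the links. This paper asks how much overload is needed when the traffic is bound for a limited number of places.

### A. ANF: Throughput Against Capacity Violation

We use the *All-or-Nothing Multicommodity Flow (ANF)* model of Liu et al. [10]. The input is a directed graph $G=(V,E)$ with $n$ nodes and rational capacities $c(e)>0$, together with $k$ commodities $(s_i,t_i)$, $s_i\ne t_i$, of equal demand. We scale the demand to 1. Capacities may be smaller than 1, but each commodity must be routable on its own.

A set $S$ of commodities is *$\beta$-routable* if there are unit $s_i$–$t_i$ flows, $i\in S$, whose total load on each edge $e$ is at most $\beta c(e)$. Let $OPT$ be the largest size of a 1-routable set. For $\alpha\le1\le\beta$, an *$(\alpha,\beta)$-approximation* algorithm finds a $\beta$-routable set of size at least $\alpha\cdot OPT$. A randomized algorithm must do so with probability at least $1-1/n$.

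Liu et al. gave a $(1/3,O(\sqrt{k\log n}))$-approximation by rounding the following relaxation, whose value we denote by $OPT_{LP}\ge OPT$.

**LP 1** The relaxation of [10]

$$
\begin{aligned}
&\text{Maximize }\textstyle\sum_i x_i\text{ subject to}\\
&f_i\text{ is an }s_i\text{–}t_i\text{ flow of value }x_i\in[0,1] &&\forall i\\
&\textstyle\sum_i f_i(e)\le c(e) &&\forall e\\
&f_i(e)\le x_i\,c(e) &&\forall i,e
\end{aligned}
$$

### B. Few Destinations in Time-Scheduled Networks

In the main application of [10], scheduled boats carry medical files from river communities in the Amazon to hospitals. Every file is a commodity and every contact is a node of the flow network, so $k$ and $n$ grow with the planning horizon. The number of hospitals does not. This suggests measuring the violation by the number of distinct destinations,
$$r=|\{t_1,\dots,t_k\}|\le\min\{k,n\}.$$
Treating each destination separately gives constant throughput with violation $O(r)$. We show that the correct exponent of $r$ is $1/2$, assuming NP $\not\subseteq$ BPP.

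### C. Our Contributions

Our main contribution is a lower bound. Fix $r\ge2$ and $\alpha\le1\le\beta$ with
$$\alpha\ \ge\ 512\,\beta^2\log_2 r\,/\,r .$$
Unless P = NP, there is no polynomial-time $(\alpha,\beta)$-approximation for acyclic networks with at most $r$ destinations (Theorem II.6).

Second, we give unconditional examples with $k=r$ in which violation $\beta$ allows only an $8\beta^2/k$ fraction of $OPT_{LP}$ (Corollary II.2). So the $\sqrt k$ in [10] is necessary in any bound that is independent of $n$ and retains a constant fraction of the value of LP 1.

Third, we show that these bounds are nearly attained. For every integer $\kappa\ge1$ there is a randomized $(\min\{1,\kappa^2/r\},\,280\kappa)$-approximation, which runs in polynomial time even if $r$ is unbounded (Theorem III.4). It matches the examples up to a constant factor, and the hardness result up to a factor $O(\log r)$ in $\alpha$.

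### D. Technical Novelty

The closest lower bound is due to Chuzhoy et al. [5]. They rule out constant throughput with violation $o(\log n/\log\log n)$, unless NP has randomized algorithms with running time $n^{O(\log\log n)}$. In terms of $r$ this gives $\Omega(\log r/\log\log r)$, and we know of no larger earlier bound. Our $\Omega(\sqrt{r/\log r})$ is exponentially larger and assumes only P $\ne$ NP. Unlike [5], we use demands larger than the capacities.

The closest upper bound is the $(1-\epsilon,\,O(\min\{k,\log n/\log\log n\}))$-approximation of Chaturvedi et al. [2]. It forces hard instances like ours to have size exponential in a power of $r$. Accordingly, we claim no improvement in terms of $n$ alone.

The obstacle in the lower bound is that two flows which share an edge can exchange routes there. We build a grid in which every route of a commodity must cross prescribed bottlenecks. A grid with one axis per commodity was used by Saks et al. [13] for directed multicut. We place a family of bottlenecks in it for each subset of the axes, and combine it with a hardness theorem of Chan [1].

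The algorithm samples commodities from LP 1, as in [10, 12], but then routes them afresh. Its analysis replaces the union bound over edges by a count of how often a path enters certain random regions, one per destination.

### E. Organization

Section II proves the lower bounds and Section III the upper bound. Section IV transfers both to time-scheduled networks. Section V discusses other work, and Section VI lists open questions.

## II. Lower Bound and Analysis

For a vector $y$ and an index set $T$, write $y(T)=\sum_{j\in T}y_j$. Some edges below are called *unbounded*. All our networks are acyclic, so in an instance with $k$ commodities these edges can be given capacity $k$.

### A. A Network That Enforces Given Constraints

**Claim II.1.** *Let $J$ be a set of $p\ge2$ ports, and let $\rho(T)>0$ be a rational number for each nonempty $T\subseteq J$. There is an acyclic network $H(\rho)$ with $2^{O(p^2)}$ nodes, terminals $in_j,out_j$, and unit flows $\varphi_j$ from $in_j$ to $out_j$ $(j\in J)$, such that for every $y\in\mathbb R_{\ge0}^J$:*

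*(a) If $y(T)\le\rho(T)$ for all nonempty $T$, then $\sum_j y_j\varphi_j$ respects the capacities.*

*(b) If $y_j$ units can be sent from $in_j$ to $out_j$, simultaneously for all $j$ and with violation $\beta$, then $y(T)\le2\beta\rho(T)$ for all nonempty $T$.*

*Proof.* Let $M=4^p$ and consider the points $z\in\{0,\dots,M-1\}^J$. A nonempty set $T$ *marks* $z$ if $z(T)\equiv0\pmod M$. Each set marks $M^{p-1}$ points.

Two distinct sets $T,T'$ mark $M^{p-2}$ common points. Indeed, after exchanging their names if necessary, we can choose $j\in T\setminus T'$ and $j'\in T'$. Once the other coordinates are fixed, the condition for $T'$ determines $z_{j'}$, and the condition for $T$ then determines $z_j$. There are fewer than $M/2$ pairs of sets, so fewer than $M^{p-1}/2$ points are marked more than once. Delete these points and make the others nodes.

A *$j$-step* from $z$ increases $z_j$ by one if $z_j<M-1$, and leads to $out_j$ if $z_j=M-1$. We allow all steps that involve no deleted point, and realize them as follows.

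- If $T$ marks $z$, add a node $z'$ and an edge $(z,z')$ of capacity $2\rho(T)/M^{p-1}$, called a *$T$-gate*. For $j\in T$, the $j$-step from $z$ consists of this gate followed by an unbounded edge from $z'$.
- Every other step is a single unbounded edge.

Finally, join $in_j$ by unbounded edges to the remaining points with $z_j=0$. The network is acyclic because coordinates only increase.

(a) Of the $M^{p-1}$ lines in direction $j$, at least half contain no deleted point. Let $\varphi_j$ spread one unit evenly over those lines. It uses a given $T$-gate only if $j\in T$, and then on at most one line. The load of the gate is thus at most $2y(T)/M^{p-1}$.

(b) Let $j\in T$. Any path from $in_j$ to $out_j$ makes $M$ steps in direction $j$, hence at least $M$ steps with directions in $T$. The values of $z(T)$ at the starting points of the latter steps are consecutive integers. One of them is divisible by $M$, and that step uses a $T$-gate. So all $y(T)$ units cross $T$-gates, whose total capacity is at most $2\rho(T)$. □

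This already limits every rounding of LP 1.

**Corollary II.2.** *For all $k\ge2$ and $\beta\ge1$ there is an acyclic instance with $k$ commodities and $k$ destinations in which every $\beta$-routable set has size at most $(8\beta^2/k)\,OPT_{LP}$.*

*Proof.* Let $q=\lceil3\beta\rceil\le4\beta$, $J=\{1,\dots,k\}$ and $\rho(T)=\max\{1,|T|/q\}$. Take the commodities $(in_j,out_j)$ in $H(\rho)$. By part (a), each $\varphi_j$ respects the capacities, and so does $\sum_j\varphi_j/q$. Hence $x_j=1/q$ and $f_j=\varphi_j/q$ are feasible for LP 1, and $OPT_{LP}\ge k/(4\beta)$.

By part (b), a nonempty $\beta$-routable set $S$ satisfies $|S|\le2\beta\max\{1,|S|/q\}$. Since $2\beta<q$, this gives $|S|\le2\beta$. □

### B. The Reduction

Let $C$ be a proper linear subspace of $\mathbb F_q^m$. It is *pairwise uniform* if any two coordinates of a uniformly random element of $C$ are uniform on $\mathbb F_q^2$.

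An instance of Max-$C$ has disjoint sets of variables $X_1,\dots,X_m$ and an explicitly given probability distribution $\mu$ on constraints $Q=(v_1,\dots,v_m;\omega)$, where $v_\ell\in X_\ell$ and $\omega\in\mathbb F_q^m$. An assignment $\psi$ of field elements to the variables satisfies $Q$ if $(\psi(v_1),\dots,\psi(v_m))\in\omega+C$. The *value* of the instance is the maximum over $\psi$ of the probability that $Q$ is satisfied.

We use the following case of Chan's main theorem. The $m$-partite form is the one his reduction produces (see also [7, 9]).

**Fact II.3** (Chan). *[1] Fix $m\ge3$, a pairwise uniform $C\subset\mathbb F_q^m$, and $\epsilon>0$. It is NP-hard to distinguish instances of Max-$C$ of value at least $1-\epsilon$ from those of value at most $|C|/q^m+\epsilon$.*

We may assume that all sets $X_\ell$ have the same size $N$ and that $v_\ell$ is uniform on $X_\ell$ under $\mu$. This follows by the standard copying argument [15]. Apply the fact with $\epsilon/2$, and approximate $\mu$ within total variation distance $\epsilon/2$ by the uniform distribution on a list of polynomial length $N$. Replace each variable by as many copies as it has occurrences in the list. A new random constraint is a random constraint from the list, with each variable replaced by an independent uniformly random copy.

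There are at most $N^{m+1}$ new constraints, and the marginals are uniform. Copying does not lower the value, since all copies of a variable can receive the same element. It does not raise the value either, since each original variable can independently take the element of a random copy.

**Parameters.** Fix $r\ge2$ and $\alpha\le1\le\beta$ with $\alpha\ge512\beta^2\log_2r/r$. In particular, $r\ge512\beta^2$. Let $q$ be the power of two with $8\beta\le q<16\beta$, and let $m=\lfloor r/q\rfloor$. Then
$$m\ge32\qquad\text{and}\qquad m>\frac{r}{32\beta}.\tag{1}$$

Let $D$ be the least integer with $q^D\ge m$, and choose $m$ distinct points of $\mathbb F_q^D$. Let $C$ consist of the vectors of values that affine functions $\mathbb F_q^D\to\mathbb F_q$ take at these points. This is a proper, pairwise uniform subspace with $|C|\le q^{D+1}<q^2m\le r^2$. Taking $\epsilon=q^{-m}$ in Fact II.3, we find that it is NP-hard to distinguish
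$$\text{value}\ \ge\ 1-\frac1{2q}\qquad\text{from}\qquad\text{value}\ \le\ \frac{r^2}{q^m}.\tag{2}$$

**The network.** Let $J=\{1,\dots,m\}\times\mathbb F_q$. For a constraint $Q$ with shift $\omega$ and probability $\mu_Q>0$, and for $T\subseteq J$, define
$$\rho_Q(T)=\max_{w\in\omega+C}\big|\{\ell:(\ell,w_\ell)\in T\}\big|.$$
Each coordinate of $C$ takes every value, so $\rho_Q(T)\ge1$ for nonempty $T$. The network has the following parts.

- For each $j\in J$ there is a destination $t_j$. This makes $mq\le r$ destinations.
- For each $Q$ there is a separate network $H_Q=H(N\mu_Q\,\rho_Q)$. Each of its terminals $out_j$ has an unbounded edge to $t_j$.
- For each $v\in X_\ell$ and $\sigma\in\mathbb F_q$ there is a commodity $(v,\sigma)$ with its own source and with destination $t_{(\ell,\sigma)}$. The source has an unbounded edge to $in_{(\ell,\sigma)}$ in every $H_Q$ with $v\in Q$. It also has a *direct edge* of capacity $1/q$ to its destination.

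The network is acyclic, and it can be built in polynomial time because $r$ is fixed. The uniform marginals give $\sum_{Q\ni v}N\mu_Q=1$ for each variable $v$. By Claim II.1(a), commodity $(v,\sigma)$ can therefore be routed alone, by sending $N\mu_Q$ units through each $H_Q$ with $v\in Q$.

**Claim II.4.** *If the value is at least $1-1/(2q)$, then $OPT\ge mN/2$.*

*Proof.* Take an optimal assignment $\psi$. Let $\eta_v$ be the sum of $N\mu_Q$ over the violated constraints containing $v$. Then $\sum_v\eta_v\le mN/(2q)$, so at least $mN/2$ of the $mN$ variables have $\eta_v\le1/q$.

For each of these variables, route the commodity $(v,\psi(v))$. Send $\eta_v$ units over its direct edge, and $N\mu_Q$ units through $H_Q$ for each satisfied $Q\ni v$. The ports used in a given $H_Q$ all have the form $(\ell,w_\ell)$ for a single $w\in\omega+C$. Any set $T$ thus contains at most $\rho_Q(T)$ of them, and Claim II.1(a) applies. □

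**Claim II.5.** *If the value is at most $r^2/q^m$, then every $\beta$-routable set $S$ has size at most $8\beta N\log_2r$.*

*Proof.* Let $L_v=\{\sigma:(v,\sigma)\in S\}$. For $Q=(v_1,\dots,v_m;\omega)$, let $T_Q=\{(\ell,\sigma):\sigma\in L_{v_\ell}\}$. The marginals are uniform, so $\mathbb E_Q|T_Q|=|S|/N$.

A path of a commodity in $S$ is either its direct edge, or it crosses exactly one $H_Q$, from $in_j$ to $out_j$ for some $j\in T_Q$. Claim II.1(b) gives
$$|S|\ \le\ \frac{\beta|S|}{q}+2\beta N\cdot\mathbb E_Q\,\rho_Q(T_Q).\tag{3}$$

To bound the expectation, choose a random assignment that slightly favors the lists $L_v$. Independently for each $v$, choose each element of $L_v$ with probability $2/(q+|L_v|)$, and each other element with probability $1/(q+|L_v|)$. Considering only a vector $w$ that attains $\rho_Q(T_Q)$, we see that $Q$ is satisfied with probability at least
$$\frac{2^{\rho_Q(T_Q)}}{\prod_\ell(q+|L_{v_\ell}|)}\ \ge\ q^{-m}\,2^{\rho_Q(T_Q)-\frac{3}{2q}|T_Q|}.$$
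Here we used $1+u\le2^{3u/2}$ for $u\ge0$.

The average of the satisfaction probabilities over $Q$ is at most the value, hence at most $r^2/q^m$. Jensen's inequality now yields
$$\mathbb E_Q\,\rho_Q(T_Q)\ \le\ 2\log_2r+\frac{3|S|}{2qN}.$$
Substituting in (3) and using $q\ge8\beta$, we obtain
$$|S|\ \le\ \frac{4\beta}{q}|S|+4\beta N\log_2r\ \le\ \frac{|S|}2+4\beta N\log_2r.\qquad\square$$

In the first case of (2), an $(\alpha,\beta)$-approximation returns at least $\alpha mN/2$ commodities. By (1) and the choice of $\alpha$, this exceeds $8\beta N\log_2r$. In the second case it returns at most $8\beta N\log_2r$ commodities. It therefore distinguishes the two cases, which proves the main theorem.

**Theorem II.6.** *Fix $r\ge2$ and $\alpha\le1\le\beta$ with $\alpha\ge512\beta^2\log_2r/r$. Unless P = NP, there is no polynomial-time $(\alpha,\beta)$-approximation for ANF on acyclic networks with at most $r$ destinations. Unless NP $\subseteq$ BPP, there is no randomized one.*

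## III. Algorithm and Analysis

Algorithm 2 takes an integer parameter $\kappa\ge1$. Given a solution of LP 1, let $g_i$ be the unit flow obtained from $f_i/x_i$ by deleting cycles, for each $i$ with $x_i>0$. Then $g_i\le c$ and $\sum_i x_ig_i\le c$.

**Algorithm 2** Sampling and Rerouting

1. Solve LP 1. Keep the $\min\{r,\kappa^2\}$ destinations $a$ with the largest values of $\sum_{i:t_i=a}x_i$. Set $x_i=0$ for the commodities of the other destinations.
2. Accept each $i$ with $x_i\ge1/4$ and route it by $g_i$. Let $I=\{i:0<x_i<1/4\}$. If $x(I)\le1$, also accept one $i\in I$ (if there is one), route it by $g_i$, and stop.
3. Form $S\subseteq I$ by including each $i$ independently with probability $4x_i$.
4. With capacities $137\kappa\,c$, compute a multicommodity flow that sends $y_i\in[0,1]$ units for each $i\in S$ and maximizes $y(S)$.
5. Accept each $i\in S$ with $y_i\ge1/2$, and scale its flow to value 1.
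6. Perform Steps 3–5 independently $\lceil20\ln n\rceil$ times, and retain only the best trial.

We must show that Step 4 routes most of $S$. We do so by constructing a feasible flow for it. The construction is used only in the analysis.

For each kept destination $a$, define
$$I_a=\{i\in I:t_i=a\},\qquad K_a=4x(I_a),\qquad F_a=\sum_{i\in I_a}4x_i\,g_i.$$
Let $K=\sum_aK_a=\mathbb E|S|$ and $F=\sum_aF_a\le4c$. We reserve for destination $a$ the capacities
$$b_a=16\kappa\,(F_a+F/\kappa^2).\tag{4}$$
Thus $\sum_ab_a\le32\kappa F\le128\kappa c$. Decompose each $g_i$ into simple paths $P$ with weights $g_i(P)$ summing to 1. Write $\delta(U)$ for the set of edges leaving a node set $U$.

**The construction for one destination.** We maintain a flow $h_a\le b_a$ into $a$, initially zero. A node is *blocked* if it cannot reach $a$ in the residual network of $h_a$ with respect to $b_a$. Augmenting along a path to $a$ changes only edges between unblocked nodes, so blocked nodes stay blocked.

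Go through $I_a$ in a fixed order. Let $U^i$ be the blocked set when the turn of $i$ begins. If $i\notin S$, do nothing. If $i\in S$, discard the paths of $g_i$ that meet $U^i$, and treat each other path $P$ as follows. Start at $s_i$ with $g_i(P)$ units. At each node before $a$, send as much of the remaining amount as possible to $a$ by augmenting $h_a$. Then *carry* what is left over the next edge of $P$. Carried flow is not part of $h_a$.

By a path decomposition of $h_a$, every treated path delivers its full weight to $a$. Let $U_a$ be the final blocked set, and note that $a\notin U_a$.

**Claim III.1.** *We have $b_a(\delta(U_a))\le|S\cap I_a|$. The flow carried for destination $a$ over an edge $e=(u,v)$ is at most $c(e)$, and it is zero unless $u\in U_a$.*

*Proof.* No residual arc leaves $U_a$. Hence $h_a$ equals $b_a$ on the edges leaving $U_a$, and vanishes on those entering it. So $b_a(\delta(U_a))$ is the amount put into $h_a$ at nodes of $U_a$, which is at most $|S\cap I_a|$.

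If commodity $i$ carries flow out of $u$, then $u$ is blocked from that moment on. All later commodities of $I_a$ discard their paths through $u$. So only one commodity of $I_a$ carries flow over $e$, and it carries at most $g_i(e)\le c(e)$. □

A node may belong to $U_a$ for every $a$. We therefore remove from $U_a$ the nodes that are often blocked. Choose thresholds $\tau_a$ uniformly from $[0,1/\kappa]$, independently of each other and of $S$. Define
$$\pi_a(v)=\Pr[v\in U_a],\qquad W_a=\{v:\pi_a(v)>\tau_a\},\qquad R_a=U_a\setminus W_a.$$
Then $a\notin W_a$. The *region* $R_a$ depends only on $S\cap I_a$ and $\tau_a$, so the regions are mutually independent.

**Claim III.2.** *For every node $v$ we have $\Pr[v\in R_a]\le1/\kappa$. Moreover,*
$$\mathbb E\big[F_a(\delta(U_a))+F_a(\delta(W_a))\big]\le K_a/8,\tag{5}$$
$$\mathbb E\big[F(\delta(U_a))+F(\delta(W_a))\big]\le\kappa^2K_a/8.\tag{6}$$

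*Proof.* If $\pi_a(v)>1/\kappa$, then $v$ always lies in $W_a$. Otherwise $\Pr[v\in R_a]\le\pi_a(v)\le1/\kappa$.

An edge $(u,v)$ leaves $W_a$ exactly when $\pi_a(v)\le\tau_a<\pi_a(u)$. The probability of this is at most
$$\kappa\max\{0,\pi_a(u)-\pi_a(v)\}\ \le\ \kappa\Pr[(u,v)\in\delta(U_a)].$$
Claim III.1 therefore gives
$$\mathbb E\big[b_a(\delta(U_a))+b_a(\delta(W_a))\big]\le(1+\kappa)K_a\le2\kappa K_a.$$
Both inequalities now follow from (4). □

**Claim III.3.** *In Step 4, $\mathbb E[\,|S|-y(S)\,]\le K/4$.*

*Proof.* Call a path $P$ of $g_i$, where $i\in I_a$, *lost* if

1. $P$ meets $U^i\cup W_a$, or
2. some node of $P$ lies in more than $8\kappa$ regions $R_{a'}$ with $a'\ne a$.

Keep only the flow delivered for paths of sampled commodities that are not lost.

*Feasibility.* Suppose kept flow for $a$ is carried over $e=(u,v)$. Then $u\in R_a$, and $u$ lies in at most $8\kappa$ other regions. So at most $8\kappa+1$ destinations carry kept flow over $e$. By Claim III.1 and (4), the load of $e$ is at most $(8\kappa+1+128\kappa)c(e)\le137\kappa c(e)$.

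It remains to bound the lost weight. Neither condition depends on whether $i$ itself is sampled. The expected lost weight of the sampled commodities is therefore
$$\sum_{i\in I}\sum_P4x_i\,g_i(P)\Pr[P\text{ is lost for }i].\tag{7}$$

*Condition 1.* We have $U^i\subseteq U_a$, and $P$ ends outside $U_a\cup W_a$. So a path satisfying this condition uses an edge of $\delta(U_a)$ or $\delta(W_a)$. By (5), the contribution to (7) is at most $K/8$.

*Condition 2.* There are at most $\kappa^2$ regions, and they are independent. By Claim III.2, a fixed node lies in at least $8\kappa$ of them with probability at most
$$\binom{\kappa^2}{8\kappa}\kappa^{-8\kappa}\ \le\ (\mathrm e/8)^{8\kappa}\ \le\ \mathrm e^{-8\kappa}.$$

Say that $P$ *enters* a set at $v$ if $v$ is in the set and either $v$ is the first node of $P$ or its predecessor is outside the set. Suppose Condition 2 holds, and let $v$ be the first node of $P$ that lies in more than $8\kappa$ regions. Then $P$ enters some region $R_{a'}$ at $v$, and $v$ lies in at least $8\kappa$ other regions. For fixed $v$ and $a'$, these two events are independent. Summing over $v$ and $a'$ gives
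$$\Pr[\text{Condition 2}]\ \le\ \mathrm e^{-8\kappa}\sum_{a'}\mathbb E[\text{number of entries of }P\text{ into }R_{a'}].$$

Whenever $P$ enters $R_{a'}$, it either enters $U_{a'}$ or has just used an edge of $\delta(W_{a'})$. Between two entries into $U_{a'}$ it uses an edge of $\delta(U_{a'})$. The number of entries into $R_{a'}$ is thus at most
$$1+|P\cap\delta(U_{a'})|+|P\cap\delta(W_{a'})|.$$
By (6), the contribution to (7) is at most
$$\mathrm e^{-8\kappa}\sum_{a'}\Big(K+\frac{\kappa^2K_{a'}}8\Big)\ \le\ \frac98\,\kappa^2\mathrm e^{-8\kappa}K\ \le\ \frac K8.\qquad\square$$

**Theorem III.4.** *For every integer $\kappa\ge1$, Algorithm 2 runs in polynomial time and has violation at most $280\kappa$. With probability at least $1-1/n$, it accepts at least $\min\{1,\kappa^2/r\}\,OPT_{LP}$ commodities. In particular, $\kappa=\lceil\sqrt r\rceil$ gives a $(1,O(\sqrt r))$-approximation.*

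*Proof.* Steps 1 and 4 solve linear programs of polynomial size. Step 2 uses at most $5c$, and Step 5 at most $274\kappa c$.

After Step 1 we have $\sum_ix_i\ge\min\{1,\kappa^2/r\}\,OPT_{LP}$. All commodities with $x_i\ge1/4$ are accepted, so it suffices to accept at least $x(I)=K/4$ members of $I$. Step 2 does this if $K\le4$.

Suppose that $K>4$, and let $Z$ be the number of commodities accepted in one trial. At most $2(|S|-y(S))$ members of $S$ have $y_i<1/2$, so Claim III.3 gives $\mathbb EZ\ge K/2$. Also, $\mathbb EZ^2\le\mathbb E|S|^2\le K^2+K\le5K^2/4$. By the Paley–Zygmund inequality,
$$\Pr[Z\ge K/4]\ \ge\ \frac{(\mathbb EZ)^2}{4\,\mathbb EZ^2}\ \ge\ \frac1{20}.$$
The probability that all trials fail is at most $1/n$. □

A standard greedy argument covers small violations.

**Claim III.5.** *There is a polynomial-time $(1/(2r),2)$-approximation.*

*Proof.* Fix a destination. For a set $A$ of its commodities, let $\nu(A)$ be the maximum total flow they can send when each sends at most one unit. This function is monotone and submodular [11].

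Scan the commodities, and add one to $A$ if it raises $\nu(A)$ by at least $1/2$. Route the increase by augmenting paths, which leaves the amounts sent by earlier commodities unchanged. Each accepted commodity sends at least $1/2$, so the final set $A$ is 2-routable. For any 1-routable set $O$ with this destination, submodularity gives
$$|O|\le\nu(A\cup O)\le\nu(A)+|O|/2\le|A|+|O|/2.$$
Return the largest of the $r$ sets obtained in this way. □

Combining Claim III.5 for $\beta<280$, Theorem III.4 with $\kappa=\lfloor\beta/280\rfloor$ for $\beta\ge280$, and Theorem II.6, we obtain the tradeoff.

**Corollary III.6.** *Fix $r\ge2$ and $\beta\ge2$. Let $\alpha^*$ be the supremum of the ratios $\alpha\le1$ for which ANF with at most $r$ destinations has a randomized polynomial-time $(\alpha,\beta)$-approximation. Unless NP $\subseteq$ BPP,*
$$\min\Big\{1,\frac{\beta^2}{560^2\,r}\Big\}\ \le\ \alpha^*\ \le\ \frac{512\,\beta^2\log_2r}{r}.$$

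## IV. Application in Delay Tolerant Networks

Following [10], a time-scheduled network has stationary and mobile nodes with unlimited buffers. We take its schedule to be a list of *contacts*. A contact joins two nodes during a time interval and can transfer a total volume proportional to its length. We assume that contacts sharing a node do not overlap in time.

Files of equal size appear at stationary nodes at given times. Each has a stationary destination and can be delivered on its own. The throughput is the number of files delivered completely. Violation $\beta$ means that every contact may transfer $\beta$ times its volume.

**Theorem IV.1.** *The hardness result of Theorem II.6 and the approximation ratios of Section III hold for this scheduling problem, where $r$ is the number of distinct destinations of the files.*

*Proof.* For the algorithms, we use a variant of the connection graph of [10]. First split the contacts at the times when files appear. Represent each contact $\gamma$ by an edge $(\gamma^-,\gamma^+)$ whose capacity is its volume. Add a source for each file, a sink for each destination, and the following unbounded edges:

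- from $\gamma_1^+$ to $\gamma_2^-$, if $\gamma_1$ precedes $\gamma_2$ and they share a node;
- from the source of a file to $\gamma^-$, if $\gamma$ involves the node where the file appears and starts no earlier than the file appears;
- from $\gamma^+$ to the sink of each destination involved in $\gamma$.

A delivered piece of data traces a path in this acyclic graph. Conversely, a path gives a time-ordered sequence of contacts. During each of them, we move the data to a node shared with the next contact (or to the destination, during the last one), unless it is already there. Neither translation increases any load. So the same sets of files are feasible with violation $\beta$ in both problems, and the graph has $r$ sinks.

For hardness, take an acyclic ANF instance and make its nodes stationary. For each edge $e=(u,v)$, introduce a mobile node with just two contacts, first with $u$ and then with $v$, each of volume $c(e)$. Run the mobile nodes one after another, in a topological order of the tails $u$. Let all files appear at time zero. Data can then move between stationary nodes only along edges, within their capacities, and every directed path respects the schedule. Again the feasible sets coincide for every $\beta$. □

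## V. Related Work

Chekuri, Khanna and Shepherd [4] introduced ANF and gave a polylogarithmic approximation for undirected graphs in which no demand exceeds the smallest capacity. Chekuri and Ene [3] obtained a polylogarithmic approximation with constant congestion for symmetric demands in directed graphs. For general directed graphs, Chuzhoy et al. [5] proved hardness of approximation within $n^{\Omega(1/\beta)}$, for $\beta$ up to a small multiple of $\log n/\log\log n$ and under the assumption stated in Section I-D.

Even and Medina [6] studied demands larger than the capacities in the online setting, and obtained constant throughput with logarithmic violation. Chaturvedi et al. [2] extended the approach of [10] to arbitrary demands and weights, and derandomized it. Their bound is better than Theorem III.4 when $r$ is large compared with $(\log n/\log\log n)^2$. Shepherd and Vetta [14] showed that large demands make the *unsplittable* problem hard to approximate within polynomial factors, even with one sink.

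Claim II.1 is related in spirit to the work of Krauthgamer and Mosenzon [8]. They show that networks with a fixed number of terminals can have sets of feasible demands that no network of bounded size reproduces exactly. Lee, Svensson and Thiery [9] also derive hardness of packing problems from Chan's theorem, using a different reduction.

## VI. Conclusion

For directed ANF with equal demands and $r$ destinations, violation $O(\sqrt r)$ suffices to reach the optimal throughput in randomized polynomial time. Unless NP $\subseteq$ BPP, violation $\Omega(\sqrt{r/\log r})$ is needed to reach any constant fraction of it.

We have not closed the remaining factor of $\sqrt{\log r}$. By Corollary II.2, an algorithm that gains this factor would need a stronger upper bound on $OPT$ than LP 1. It also remains to determine the dependence on $r$ when the demand does not exceed the smallest capacity, since our lower bound relies on very small capacities.
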